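# WHERE THE HOMOTOPY ENDS: DOUBLE DISTRIBUTIONAL VALUE ITERATION WITH CONTINUOUS ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double distributional value iteration (DDVI) evaluates return distributions under a softmax policy whose temperature $\lambda_t$ is lowered to zero. In tabular MDPs it converges to the return law of its limiting policy. We ask what it converges to when states and actions are continuous. A softmax action is then only nearly optimal, and its vanishing error can decide the ties met later.

For subanalytic MDPs with subanalytic optimal values, we prove that DDVI converges under every exp-log schedule. The limit, however, can be a law that no Markov or finite-memory policy produces. A schedule recovers the law of the limiting policy throughout this class if and only if $\log\lambda_t/\log\lambda_{t-1}\to\infty$, so even doubly exponential cooling is too slow. Without the condition on optimal values, one polynomial MDP defeats every schedule. More generally, no rule that sees only approximate action values works in all continuous MDPs. Finally, we give a look-ahead tie-breaking rule under which the same recursion converges to the return law of a deterministic stationary optimal policy in every compact, weakly continuous MDP.

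## 1 INTRODUCTION

Distributional reinforcement learning estimates the law of the discounted return. In control, optimal actions with equal means can have different laws, and greedy distributional value iteration may switch among them forever (Bellemare et al., 2017; 2023).

Anonymous (2027) remove this oscillation in tabular MDPs. Their algorithm, DDVI, computes action values $Q_t$ by an auxiliary iteration, forms the softmax policy $\pi_t$ at temperature $\lambda_t$, and updates $\eta_t=\mathcal T^{\pi_t}\eta_{t-1}$. If $\lambda_t\to0$ and $\gamma^t/\lambda_t\to0$, then $\pi_t$ tends to an optimal policy $\pi^*$ and $\eta_t$ tends to its return law. Their continuous-control experiments discretize the actions, and their guarantees do not cover continuous ones.

With continuous actions, the second conclusion no longer follows from the first. A softmax action misses an isolated optimum by a small amount, and the next state records the miss. If that state is close to a tie, the next softmax divides the resulting gap by the temperature. A perturbation that disappears from the trajectory can thus keep steering its decisions.

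The coupled recursion of DDVI has a feature that can stop this. When $\eta_t$ is unrolled, successive actions are drawn at temperatures $\lambda_t,\lambda_{t-1},\dots$, so the coldest comes first. If these temperatures are far enough apart, each decision is too warm to detect the earlier misses. Value errors therefore call for slow cooling, while action errors call for fast cooling.

We make three contributions.

1. For subanalytic problems, we prove that the homotopy has an endpoint, with no nondegeneracy assumption on the maximizers. We characterize the schedules that always reach the return law of $\pi^*$. None of them satisfies $\gamma^t/\lambda_t\to0$ (Theorems 1 and 2).
2. We construct a polynomial MDP on which every schedule diverges. We also show that no other function of the value estimates can replace the softmax in general (Theorems 3 and 4).
3. We give a reference policy for which the recursion converges in every compact, weakly continuous MDP, under schedules such as $\lambda_t=1/t$ (Theorem 5).

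## 2 RELATED WORK

**Convergent distributional control.** Besides Anonymous (2027), the closest work is Jhaveri et al. (2025). Their policy convergence theorem allows continuous actions, but assumes that the maximizing sets have reference measure bounded below. For a Lebesgue reference, this excludes a state with finitely many maximizers. Their theorem on the zero-temperature limit of return laws assumes discrete actions. Theorem 5 needs neither assumption. To our knowledge, it is the first convergence theorem for unregularized distributional control with general compact action spaces.

**Zero-temperature limits.** Hwang (1980) studies the limit of a single Gibbs measure. Degenerate analytic energies are handled by resolution of singularities (Watanabe, 2009), and our Lemma 3 adapts that calculation. We need limits of *compositions* of Gibbs kernels, whose normalizers are evaluated at random, temperature-dependent states. Non-convergence is known for spin systems (van Enter & Ruszel, 2007; Chazottes & Hochman, 2010). In Theorem 3 the Bellman equation itself creates the oscillation, through a harmonic sum of a classical type (Flajolet et al., 1995).

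**Correlation and selection.** In continuous games, vanishing randomization can survive as a correlation device (Harris et al., 1995). Section 5 shows this mechanism inside a softmax policy. Our remedy adapts the construction in the low basis theorem of Jockusch & Soare (1972), whose behavior under composition was studied by Brattka et al. (2012). What we add is a form that handles stochastic transitions and estimation error within one Bellman recursion.

## 3 ALGORITHM

### 3.1 Preliminaries

A *continuous MDP* has compact metric spaces $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, bounded rewards, and a kernel $P(dr,ds'\mid s,a)$ that is weakly continuous in $(s,a)$. The optimal values are then continuous, as is the gap
$$\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0 .$$
A policy is optimal when it takes only actions of zero gap.

For a stationary policy $\pi$, let $(\mathcal T^\pi\eta)(s,a)$ be the law of $R+\gamma Z$, where $(R,S')\sim P(\cdot\mid s,a)$, $A'\sim\pi(\cdot\mid S')$ and $Z\sim\eta(S',A')$. Its fixed point is the return law $\eta^\pi$. We study
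$$\eta_t=\mathcal T^{\pi_t}\eta_{t-1},\tag{1}$$
where $\eta_0$ is measurable with uniformly bounded support. Convergence of $\eta_t$ means convergence in $W_1$ at every $(s,a)$.

The auxiliary iteration supplies continuous estimates with $\|Q_t-Q^*\|_\infty\le\varepsilon_t$. Ordinary value iteration gives $\varepsilon_t=O(\gamma^t)$. Throughout, $\lambda_t>0$ and $\lambda_t\to0$.

*Subanalytic* means globally subanalytic. This class contains all semialgebraic functions, such as piecewise polynomials and ReLU networks, and all functions analytic on a compact box. It is closed under composition and maximization. *Definable* means definable in the larger structure $\mathbb R_{\mathrm{an},\exp}$, which also contains the unrestricted $\exp$ and $\log$ (van den Dries & Miller, 1996).

A continuous MDP is *tame* if:

- $\mathcal S\subset\mathbb R^n$ is subanalytic and $\mathcal A=[0,1]^d$;
- $P(\cdot\mid s,a)=\sum_w p_w(s,a)\,\delta_{(r_w(s,a),f_w(s,a))}$ is a finite sum, with $p_w,r_w,f_w$ continuous and subanalytic;
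- $Q^*$ is subanalytic.

The third condition follows from the others when episodes have bounded length, because finitely many Bellman backups of zero then give $Q^*$.

### 3.2 Two versions of DDVI

**Softmax version.** For $\mathcal A=[0,1]^d$, take $\pi_t(da\mid s)\propto e^{Q_t(s,a)/\lambda_t}da$. We write
$$\mathcal G_\lambda(da\mid s)\propto e^{-\Delta(s,a)/\lambda}\,da$$
for the softmax of the exact values.

**Priority version.** This version breaks ties with a list of nonnegative *tests* $c_0,c_1,\dots$ on $\mathcal S\times\mathcal A$, beginning with $c_0=\Delta$. For a finite index set $I\ni0$, put
$$D_I(s)=\min_a\max_{i\in I}c_i(s,a).$$
The remaining tests are of two kinds.

- *Action tests* are $(\operatorname{dist}(a,a')-q)_+$, for $a'$ in a fixed countable dense set and rational $q>0$.
- *Look-ahead tests*, for finite $I\ni0$ and rational $q\in[0,1]$, are
$$c_{I,q}(s,a)=\min\{u\ge0:\ P(D_I(S')\le u\mid s,a)\ge q-u\}.\tag{2}$$

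Thus $c_{I,q}$ vanishes when, with probability at least $q$, the next state has an action that passes all tests in $I$ exactly. By dovetailing, fix a list containing every action test and every $c_{I,q}$, with $c_{I,q}$ placed after position $\max I$.

**Algorithm 1: Priority version of DDVI, step $t$**

> **Input:** estimate $Q_t$, tolerance $\lambda_t$, law $\eta_{t-1}$.
> **Output:** law $\eta_t$.
>
> 1. Form $\hat c_0,\dots,\hat c_t$ and $\hat D_I$ by using $\max_bQ_t(s,b)-Q_t(s,a)$ in place of $\Delta$.
> 2. At each state $s$, start with $I=\{0\}$. For $i=1,\dots,t$, add $i$ to $I$ if $\hat D_{I\cup\{i\}}(s)\le\lambda_t$.
> 3. Let $\sigma_t(s)$ be a Borel choice of minimizer of $\max_{i\in I}\hat c_i(s,\cdot)$.
> 4. Set $\eta_t=\mathcal T^{\sigma_t}\eta_{t-1}$.

The look-ahead tests ensure that a tie which the limiting trajectory meets exactly is met by the approximate trajectory to within the tolerance.

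## 4 THEORETICAL ANALYSIS

### 4.1 Analysis of the softmax version

We keep the matching condition of Anonymous (2027), so that value errors cause none of the effects below.

**Assumption 1.** $\varepsilon_t/\lambda_t\to0$.

This holds for every schedule when value iteration terminates. Otherwise it can be enforced by running enough auxiliary sweeps between main updates.

**Theorem 1 (The endpoint exists).** *Consider a tame MDP.*

*(a) As $\lambda\to0$, $\mathcal G_\lambda(\cdot\mid s)$ converges weakly at every state to a stationary optimal policy $\pi^*(\cdot\mid s)$.*

*(b) Suppose Assumption 1 holds and $\lambda_t=\Lambda(t)$ for a definable $\Lambda$. Then $\eta_t$ converges to the return law of a history-dependent optimal policy. The same is true of $\eta^{\mathcal G_\lambda}$ as $\lambda\to0$.*

Part (b) covers $t^{-p}$, $2^{-t}$, $1/\log t$, and every other exp-log formula. Its limit can depend on the schedule.

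**Theorem 2 (Sharp cooling condition).** *For any schedule, the following are equivalent.*

*(i) In every tame MDP, for all estimates satisfying Assumption 1, $\eta_t\to\eta^{\pi^*}$.*

*(ii) $\log\lambda_t/\log\lambda_{t-1}\to\infty$.*

*If the lower limit of this ratio is below an integer $m$, then (i) fails on the polynomial MDP $M_m$ of Section 5, even with exact values.*

For example, $\lambda_t=e^{-t!}$ works and $\lambda_t=e^{-2^t}$ does not. If $\gamma^t/\lambda_t\to0$, then $\log(1/\lambda_t)=O(t)$, so the lower limit is at most one. Every schedule covered by the tabular planning theorem therefore fails on $M_2$.

The condition on $Q^*$ cannot be dropped from either theorem.

**Theorem 3 (No schedule works in general).** *For each $\gamma$ there is an MDP with $\mathcal A=[0,1]$, data $p_w,r_w,f_w$ that are polynomial on each of three components of $\mathcal S$, and initial states $o_\theta$, $\theta\in[\frac12,1]$, with the following property. For every schedule and all estimates satisfying Assumption 1, $\eta_t(o_\theta,\cdot)$ diverges for almost every $\theta$.*

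### 4.2 Analysis of the priority version

We first show that a general remedy must use more than the estimated means.

**Theorem 4 (Action values are not enough).** *There is a compact $\mathcal S$ such that the following holds with $\mathcal A=[0,1]$. Fix $\gamma$, any positive numbers $\varepsilon_t$, and any rules $\pi_t=\Phi_t(Q_1,\dots,Q_t)$. Then there are a continuous MDP and estimates with $\|Q_t-Q^*\|_\infty\le\varepsilon_t$ for which (1) does not converge to the return law of any stationary optimal policy.*

Algorithm 1 escapes this obstruction because (2) also uses the transition kernel.

**Theorem 5 (Convergence in every continuous MDP).** *Every continuous MDP has a deterministic stationary optimal policy $\sigma$, determined by the list of tests, with the following property. If*
$$\lambda_{t-1}-\lambda_t\ge2(\varepsilon_{t-1}+\varepsilon_t)\quad\text{for all large }t,\tag{3}$$
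*then Algorithm 1 satisfies $\sigma_t(s)\to\sigma(s)$ at every state, and $\eta_t\to\eta^\sigma$.*

With ordinary value iteration, (3) holds for $\lambda_t=t^{-p}$ with $p>0$, and for $\lambda_t=\rho^t$ with $\gamma<\rho<1$. The proof needs only that the estimated tests are continuous and within $2\varepsilon_t$ of the true ones, so it also tolerates numerical error in the tests.

## 5 AN EXACTLY SOLVABLE EXAMPLE

The MDP $M_m$ has states $\{o,\iota\}\cup[0,1]$ and actions $[0,1]$. Below, $W$ denotes a fresh fair sign.

- State $o$ pays zero and leads to $\iota$.
- At $\iota$, action $a$ pays $-a^m$ and leads to the state $x=a$.
- Each state $x\in[0,1]$ is absorbing. There, action $b$ pays $-(1-b)(b+x)+Wb$.

Here $V^*=0$ and $Q^*$ is the mean reward. So the MDP is tame, and value iteration from zero is exact after one step. An optimal agent moves to $x=0$. It then repeatedly chooses between a safe action, $b=0$, and a fair gamble, $b=1$. The policy $\pi^*$ chooses by independent fair coins.

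**Proposition 1.** *In $M_1$ with exact values, suppose $\lambda_t/\lambda_{t-1}\to\rho\in(0,1]$. Then the softmax iterates $\eta_t(o,\cdot)$ converge to the law of $\sum_{j\ge1}\gamma^{j+1}W_jB_j$. Here $U$ is uniform on $(0,1)$ and, given $U$, the $B_j$ are independent Bernoulli variables with means $1/(1+U^{\rho^j})$.*

*If $\rho=1$ and $\gamma<1/3$, no Markov policy has this return law, even a time-dependent one. Neither does any time-homogeneous controller with finite memory.*

**Table 1:** Exact limits in $M_1$. The limiting policy is the same in all rows. The first two schedules are used in the experiments of Anonymous (2027).

| Schedule | Probability of the first gamble | Successive choices |
|---|---|---|
| $0.8/t$ | $\log2\approx0.693$ | exchangeable, dependent |
| $2^{-t}$ | $2-2\log2\approx0.614$ | dependent |
| $e^{-t!}$ | $1/2$ | independent |

## 6 CONCLUSION

With continuous actions, the zero-temperature limit of the return laws can differ from the return law of the limiting policy. In tame problems, DDVI is guaranteed to close this gap exactly when it cools faster than every power of its previous temperature. In general, value estimates alone do not suffice, but look-ahead tie-breaking does.

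The results have several limitations. They concern planning with exact distributional backups and give no rates. Convergence is pointwise, and the limits can be discontinuous in the state. The counterexamples rely on exact ties. Algorithm 1 involves nested optimizations, and we make no claim that it is efficient.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

## A PROOFS FOR THE SOFTMAX VERSION

### A.1 Supporting lemmas

**Lemma 1 (Unrolling).** *Start from $(S_0,A_0)=(s,a)$ and draw $A_k\sim\pi_{t-k+1}(\cdot\mid S_k)$. Suppose that, along some sequence of times, the law of $(R_0,\dots,R_n)$ converges weakly for every $n$. Then $\eta_t(s,a)$ converges along that sequence to the return law of the limiting reward process. For the softmax version under Assumption 1, each $\pi_j$ may be replaced here by $\mathcal G_{\lambda_j}$.*

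*Proof.* By (1), $\eta_t(s,a)$ is within $O(\gamma^n)$ in $W_1$ of the law of $\sum_{k\le n}\gamma^kR_k$, uniformly in $t>n$. On a bounded interval, weak convergence implies $W_1$ convergence. Finally, the density ratio of $\pi_j$ to $\mathcal G_{\lambda_j}$ lies between $e^{-2\varepsilon_j/\lambda_j}$ and $e^{2\varepsilon_j/\lambda_j}$. So the replacement changes the law of the first $n$ steps by $o(1)$ in total variation. ∎

Put $v(s,u)=\operatorname{Leb}\{a:\Delta(s,a)\le u\}$. Uniform continuity gives $\inf_sv(s,u)>0$ for $u>0$. Since $\mathcal G_\lambda(\Delta>2u\mid s)\le e^{-u/\lambda}/v(s,u)$,
$$\sup_s\int\Delta(s,a)\,\mathcal G_\lambda(da\mid s)\to0 .\tag{4}$$

The next two lemmas are proved in Appendix C. Both concern tame MDPs.

**Lemma 2 (Definable sampling).** *For every $\epsilon>0$ there are $N$ and a definable map $\Phi$ into $\mathcal A$ with the following property. For $U$ uniform on $(0,1)^N$ and all $s$ and $\lambda>0$, the law of $\Phi(s,\lambda,U)$ is within $\epsilon$ of $\mathcal G_\lambda(\cdot\mid s)$ in total variation.*

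**Lemma 3 (Rough test functions).** *For each $s$ there is a probability measure $\pi^*(\cdot\mid s)$ with the following property. Let $\lambda_t\to0$, $|g_t|\le1$, and $|g_t(a)-g_t(a')|\le K_t|a-a'|^\alpha$, where $\alpha>0$ is fixed, $K_t\ge1$, and $\log K_t=o(\log(1/\lambda_t))$. Then*
$$\int g_t\,d\mathcal G_{\lambda_t}(\cdot\mid s)-\int g_t\,d\pi^*(\cdot\mid s)\to0 .$$

### A.2 Proof of Theorem 1

For (a), apply Lemma 3 to fixed Lipschitz functions. The limit is a measurable kernel because it is a pointwise limit of continuous kernels. It is optimal by (4).

For (b), fix $n$ and $\epsilon$. Simulate $n$ steps, drawing actions with the map of Lemma 2 at temperatures $\Lambda(t),\dots,\Lambda(t-n+1)$. Draw transitions by comparing uniform variables with the partial sums of the $p_w$.

For fixed values of all the uniform variables, the simulated trajectory is a bounded definable function of the real variable $t$. It therefore has a limit as $t\to\infty$, by (F1) in Appendix C. Hence its law converges weakly.

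This law is within $n\epsilon$ in total variation of the law under the kernels $\mathcal G_\lambda$, for every $t$. Since $\epsilon$ is arbitrary, the expectation of every continuous function of the first $n$ steps is Cauchy in $t$. By compactness these laws converge weakly, and Lemma 1 applies.

Let $\phi$ be a continuous function of the history through $A_k$, and let $\psi$ be continuous. The identity
$$\mathbb E[\phi\,\psi(R_k,S_{k+1})]=\mathbb E[\phi\,(P\psi)(S_k,A_k)]$$
passes to the limit, because $P\psi$ is continuous. So the limit process has transition kernel $P$, and its conditional action laws define a history-dependent policy. This policy is optimal by (4).

Using one temperature at all $n$ steps proves the statement about $\eta^{\mathcal G_\lambda}$. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** Under (ii), $\lambda_t$ is eventually decreasing. Fix a Lipschitz function $\psi(R_0,\dots,R_n)$ with $|\psi|\le1$. Let $E_{k,t}$ be its expectation when $A_1,\dots,A_k$ follow $\pi^*$ and each later $A_j$ follows $\mathcal G_{\lambda_{t-j+1}}$. Then
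$$E_{k-1,t}-E_{k,t}=\mathbb E\int g_t(a)\,(\mathcal G_{\lambda_{t-k+1}}-\pi^*)(da\mid S_k).\tag{5}$$
Here $g_t(a)$ is the conditional expectation of $\psi$ given the history and $A_k=a$. The history is generated by $\pi^*$, so its law does not depend on $t$.

By (F1), $\Delta,p_w,r_w,f_w$ are Hölder with a common exponent $\alpha\le1$. Consequently
$$\|\mathcal G_\lambda(\cdot\mid s)-\mathcal G_\lambda(\cdot\mid s')\|_{TV}\le C|s-s'|^\alpha/\lambda .$$
Compute $g_t$ by backward induction. Integrating an action at temperature $\lambda$ adds at most $C/\lambda$ to the Hölder constant. Integrating a transition changes the constant $K$ to at most $C(K+1)$ and multiplies the exponent by $\alpha$.

All temperatures used after $A_k$ are at least $\lambda_{t-k}$. So $g_t$ is Hölder with a fixed exponent and constant $O(1/\lambda_{t-k})$. By (ii),
$$\log(1/\lambda_{t-k})=o\big(\log(1/\lambda_{t-k+1})\big).$$
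Lemma 3 and dominated convergence show that (5) tends to zero. Sum over $k\le n$ and apply Lemma 1.

**Necessity.** In $M_m$,
$$\mathcal G_\lambda(db\mid x)\propto e^{bx/\lambda}\,\mathcal G_\lambda(db\mid0),$$
and $\mathcal G_\lambda(\cdot\mid0)\to\frac12(\delta_0+\delta_1)$ by symmetry and (4). Thus $\mathcal G_\lambda(\cdot\mid x)$ is stochastically increasing in $x$, and
$$\mathcal G_\lambda(\cdot\mid x)\to\operatorname{Bernoulli}\big(1/(1+e^{-y})\big)\quad\text{as }\lambda\to0,\ x/\lambda\to y\in[0,\infty].\tag{6}$$
The case $y=\infty$ follows from the finite cases by monotonicity.

Start from $o$, and let $X_t$ be the action taken at $\iota$. Then $X_t/\lambda_t^{1/m}$ converges in total variation to a variable $Y$ with density proportional to $e^{-y^m}$ on $(0,\infty)$. Given $X_t$, the later actions $B_j$ are independent, with laws $\mathcal G_{\lambda_{t-j}}(\cdot\mid X_t)$.

Suppose $\log\lambda_t/\log\lambda_{t-1}\le m'<m$ along a subsequence. There,
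$$\lambda_t^{1/m}/\lambda_{t-1}\ge\lambda_{t-1}^{m'/m-1}\to\infty .$$
So $\mathbb EB_1^2\to1$ by (6), while $\liminf\mathbb EB_j^2\ge\frac12$ for every $j$ by monotonicity.

The gap terms in the rewards vanish by (4), and the terms $W_jB_j$ are orthogonal. Along the subsequence, the second moment of $\eta_t(o,\cdot)$ therefore exceeds that of $\eta^{\pi^*}(o,\cdot)$ by at least $\gamma^4/2-o(1)$. ∎

### A.4 Proof of Proposition 1

For $m=1$, the variable $Y$ above is exponential, so $U=e^{-Y}$ is uniform. Also $X_t/\lambda_{t-j}\to\rho^jY$ in law, jointly in $j$. Equation (6) and Lemma 1 give the limit.

For $\rho=1$, we have $\mathbb P(B_j=1)=\log2$ and
$$\mathbb P(B_1=\dots=B_n=1)=\int_0^1\frac{du}{(1+u)^n}=\frac{1-2^{1-n}}{n-1},\qquad n\ge2.\tag{7}$$

A policy with this return law has mean return zero. It therefore moves to $x=0$ and then plays in $\{0,1\}$, almost surely. For $\gamma<1/3$, a sequence in $\{-1,0,1\}$ is determined by its discounted sum, because $2\gamma/(1-\gamma)<1$. So the policy must reproduce the law of $(B_j)$.

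A Markov policy makes these choices independently, whereas (7) with $n=2$ gives $\frac12\ne(\log2)^2$. For a finite-memory controller, the left side of (7) has the form $\mu M^n\mathbf 1$, with $M$ a finite substochastic matrix. Such a sequence decays exponentially if it tends to zero, which contradicts (7). ∎

### A.5 Proof of Theorem 3

**The MDP.** Fix an integer $K>2/\gamma$. The states are $o_\theta$, $\iota_\theta$ and $(\theta,y)$, with $y\in[0,1]$. The coordinate $\theta\in[\frac12,1]$ never changes.

- State $o_\theta$ pays zero and leads to $\iota_\theta$.
- At $\iota_\theta$, action $a$ pays $Wa$. The next $y$ is $a(1-a)$ with probability $(1+a)/2$, and zero otherwise.
- At $(\theta,y)$, every action pays $-y$. The next $y$ is $1-(1-y)^K$ with probability $\theta$, and zero otherwise.

Put $\beta=\gamma\theta$ and $\alpha=\log(1/\beta)/\log K$. Since $\beta K>1$, we have $0<\alpha<1$. Summing the rewards gives
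$$\Delta(\iota_\theta,a)=\gamma\,\frac{1+a}{2}\,C\big(a(1-a)\big),\qquad C(y)=\sum_{k\ge0}\beta^k\big(1-(1-y)^{K^k}\big).$$

**Scaling limit.** Define the continuous, strictly increasing function
$$F(u)=\sum_{k\in\mathbb Z}\beta^k\big(1-e^{-K^ku}\big),$$
which satisfies $F(Ku)=F(u)/\beta$. If $u_n\to u$, then $\beta^{-n}C(K^{-n}u_n)\to F(u)$, because the reindexed terms are dominated by $\beta^k\min(1,K^k\sup_nu_n)$. Keeping only the first term with $K^ky\ge1$ also gives $C(y)\ge cy^\alpha$ for some $c>0$.

Write $\lambda=\gamma\beta^n/z$, with $n$ an integer and $z\in[1,1/\beta)$. Substitute $a=K^{-n}u$ on $[0,\frac12]$ and $1-a=K^{-n}u$ on $[\frac12,1]$. As $n\to\infty$ and $z\to z_0$, dominated convergence gives
$$K^n\!\int_0^{1/2}\!e^{-\Delta/\lambda}da\to Z(z_0/2),\qquad K^n\!\int_{1/2}^1\!e^{-\Delta/\lambda}da\to Z(z_0),$$
where $Z(z)=\int_0^\infty e^{-zF(u)}du$. By (4), $\mathcal G_\lambda(\cdot\mid\iota_\theta)$ then tends to the Bernoulli law with odds $\omega(z_0)=Z(z_0)/Z(z_0/2)$.

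**The odds are not constant.** Assume $\log2/\log\beta$ is irrational, which excludes countably many $\theta$. Since $Z(z/\beta)=Z(z)/K$, the positive continuous function $\Psi(x)=e^{x/\alpha}Z(e^x)$ has period $\log(1/\beta)$. Moreover,
$$\omega(e^x)=2^{-1/\alpha}\,\Psi(x)/\Psi(x-\log2).$$
Suppose $\omega$ is constant. The ratio on the right must then equal one, because $\Psi$ is bounded above and away from zero. So $\Psi$ has two incommensurable periods and is constant.

Now $Z$ is the Laplace–Stieltjes transform of $F^{-1}$. Uniqueness of the transform forces $F(u)=c'u^\alpha$. But $F'(u)=\sum_k(\beta K)^ke^{-K^ku}$ is the Laplace transform of an atomic measure, while $u^{\alpha-1}$ is the transform of the density $x^{-\alpha}/\Gamma(1-\alpha)$. This is a contradiction.

**Arbitrary schedules.** Choose a subsequence along which $L_t=\log(\gamma/\lambda_t)$ has increments at least one. By Weyl's metric theorem, $L_tx$ is equidistributed modulo one along this subsequence for almost every $x$ (Kuipers & Niederreiter, 1974, Chapter 1, §4). Take $x=1/\log(1/\beta)$, which is a diffeomorphic function of $\theta$. For almost every $\theta$, the values $z_t$ are then dense in $[1,1/\beta)$. So the action $A$ at $\iota_\theta$ has two distinct Bernoulli limit laws.

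The rewards after $\iota_\theta$ are nonpositive, and their expected discounted sum tends to zero by (4). By Lemma 1, the two corresponding laws of $\gamma WA$ are distinct limit points of $\eta_t(o_\theta,\cdot)$. ∎

## B PROOFS FOR THE PRIORITY VERSION

### B.1 Proof of Theorem 4

Take $\mathcal S=\{o,\iota,\dagger\}\cup[-1,1]$. For $a^*\in(0,1)$ and a continuous $h:[0,1]\to[-1,1]$, define an MDP as follows.

- State $o$ pays zero and leads to $\iota$.
- At $\iota$, action $a$ pays $-|a-a^*|$ and leads to $x=h(a)$.
- At $x$, action $b$ pays $-b(1-b)-x_+(1-b)-x_-b+Wb$ and leads to $\dagger$, which is absorbing and pays zero.

Then $V^*=0$, and $Q^*$ does not depend on $h$. Use estimates equal to $Q^*$, except that $Q_t(\iota,a)=-|a-a_t|$ with $a_t$ rational.

There are countably many finite rational sequences $(a_1,\dots,a_t)$. The possible outputs $\pi_t(\cdot\mid\iota)$ therefore have only countably many atoms in total. Choose $a^*$ outside this set, and then choose rational $a_t$ with $|a_t-a^*|\le\varepsilon_t$. All the policies are now fixed, independently of $h$.

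Let $\mu_t=\pi_t(\cdot\mid\iota)$, so that $\mu_t(\{a^*\})=0$. Let $\nu_t(x)$ be the reward law at $x$ under $\pi_t$. Up to $O(\gamma^t)$ in $W_1$:

- $\eta_t(\iota,a^*)$ is the law of $\gamma R$, with $R\sim\nu_t(h(a^*))$;
- $\eta_t(o,\cdot)$ is the law of $-\gamma|A-a^*|+\gamma^2R$, with $A\sim\mu_t$ and $R\sim\nu_{t-1}(h(A))$.

Suppose the rules succeed for every $h$. Convergence of the mean at $o$ gives $\mu_t\to\delta_{a^*}$. Constant choices of $h$ show that $\nu_t(x)$ tends to $\nu^+=\operatorname{Law}(W)$ for $x>0$, to $\nu^-=\delta_0$ for $x<0$, and to some $\nu$ for $x=0$. Assume $\nu\ne\nu^+$. Otherwise $\nu\ne\nu^-$, and we use negative states below.

Choose increasing times $t_j$ and disjoint compact sets $K_j\subset\{0<|a-a^*|\le1/j\}$ such that
$$\mu_{t_j}(K_j)\ge1-1/j,\qquad W_1\big(\nu_{t_j-1}(1/j),\nu^+\big)\le1/j .$$
This can be done inductively, since the earlier sets have positive distance from $a^*$ and $\mu_t$ concentrates near $a^*$ without charging it.

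Set $h=1/j$ on $K_j$ and $h(a^*)=0$. This function is continuous on a closed set, so it extends to $[0,1]$ by Tietze's theorem. For this $h$, $\eta_{t_j}(o,\cdot)$ tends to the law of $\gamma^2R$ with $R\sim\nu^+$. Meanwhile $\eta_t(\iota,a^*)$ tends to the law of $\gamma R$ with $R\sim\nu$.

Every stationary optimal policy plays $a^*$ at $\iota$, so its return from $o$ is distributed as $\gamma$ times its return from $(\iota,a^*)$. This forces $\nu=\nu^+$, a contradiction. ∎

### B.2 Proof of Theorem 5

Write $\delta_t=2\varepsilon_t$. Condition (3) says that, for large $t$,
$$0<\lambda_t+\delta_t\le\lambda_{t-1}-\delta_{t-1}.\tag{8}$$
In particular $\delta_t\to0$.

**Lemma 4 (Regularity).** *All tests are continuous. At step $t$, $\|\hat c_i-c_i\|_\infty\le\delta_t$ and $\|\hat D_I-D_I\|_\infty\le\delta_t$.*

*Proof.* Use induction along the list. The claims hold for $c_0$ and the action tests. They are preserved by finite maxima and by minimization over compact $\mathcal A$.

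For a distribution function $F$ on $[0,\infty)$, put $\ell(F)=\min\{u\ge0:F(u)\ge q-u\}$. The minimum exists by right continuity. If $G(u+\delta)\ge F(u)-\delta$ for all $u$, then $\ell(G)\le\ell(F)+\delta$. So $\ell$ is 1-Lipschitz for the Lévy metric.

Weak continuity of $P$ now gives continuity of (2). A uniform change of at most $\delta_t$ in $D_I$ moves the law of $D_I(S')$ by at most $\delta_t$ in the Lévy metric, which gives the error bound. ∎

**The limit policy.** At a state $s$, run step 2 of Algorithm 1 through the whole list, with exact tests and tolerance zero. Let $I(s)$ be the set of accepted indices. By compactness, the functions $c_i(s,\cdot)$ for $i\in I(s)$ have a common zero $a$.

If $c_i(s,a)=0$, then $a$ witnesses the acceptance of $i$. Hence every common zero is a zero of exactly the same tests. Action tests separate points, so the common zero is unique. Call it $\sigma(s)$. We have shown that
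$$i\in I(s)\iff c_i(s,\sigma(s))=0.\tag{9}$$
Since $0\in I(s)$, the action $\sigma(s)$ is optimal.

Say that a sequence $(s_t)$, indexed by any infinite set of times, *tracks* $s$ if $s_t\to s$ and, for every finite $I\ni0$,
$$D_I(s)=0\ \Longrightarrow\ D_I(s_t)\le\lambda_t-\delta_t\ \text{ for all large }t .$$

**Lemma 5 (Tracking determines the action).** *Let $(s_t)$ track $s$, and put $a_t=\sigma_t(s_t)$. Then $a_t\to\sigma(s)$. For each $i\in I(s)$, eventually $c_i(s_t,a_t)\le\lambda_t+\delta_t$.*

*Proof.* Fix $I$. If $D_I(s)=0$, tracking and Lemma 4 give $\hat D_I(s_t)\le\lambda_t$ eventually. If $D_I(s)>0$, then $\hat D_I(s_t)\to D_I(s)$, so eventually $\hat D_I(s_t)>\lambda_t$.

By induction on $i$, the first $i$ decisions of the algorithm at $s_t$ eventually agree with the exact decisions at $s$. The chosen action satisfies $\hat c_i(s_t,a_t)\le\lambda_t$ for every accepted $i$, which gives the inequality. Every limit point of $a_t$ is therefore a common zero of the tests in $I(s)$, and so equals $\sigma(s)$. ∎

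A constant sequence tracks its value. Thus $\sigma_t\to\sigma$ pointwise, and $\sigma$ is Borel.

**Lemma 6 (Tracking propagates).** *In the setting of Lemma 5, couple $(R_t,S'_t)\sim P(\cdot\mid s_t,a_t)$ and $(R,S')\sim P(\cdot\mid s,\sigma(s))$ so that $(R_t,S_t')\to(R,S')$ almost surely. Every subsequence has a further subsequence along which, almost surely, the sequence $s'_{t-1}:=S'_t$ tracks $S'$.*

*Proof.* The coupling exists by weak continuity and Skorokhod's representation theorem. Fix $I$, and let
$$E=\{D_I(S')=0\},\qquad E_t=\{D_I(S'_t)\le\lambda_t+\delta_t\}.$$
For every rational $q\in[0,\mathbb P(E)]$, the test $c_{I,q}$ vanishes at $(s,\sigma(s))$. By (9), its index lies in $I(s)$. Lemma 5 and (2) then give $\mathbb P(E_t)\ge q-\lambda_t-\delta_t$ eventually. Hence $\liminf\mathbb P(E_t)\ge\mathbb P(E)$.

Continuity of $D_I$ gives $\mathbb P(E_t\setminus E)\to0$. Therefore
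$$\mathbb P(E\setminus E_t)=\mathbb P(E)-\mathbb P(E_t)+\mathbb P(E_t\setminus E)\to0 .$$
There are countably many sets $I$. A diagonal choice makes these probabilities summable for all of them along one further subsequence. The Borel–Cantelli lemma and (8) finish the proof. ∎

*Proof of Theorem 5.* We prove the following by induction on $n$. If $(s_t)$ tracks $s$, then the first $n$ rewards from $s_t$ under $\sigma_t,\sigma_{t-1},\dots$ converge in law to the first $n$ rewards from $s$ under $\sigma$.

The case $n=0$ is empty. For the inductive step, take a bounded Lipschitz function of $n+1$ rewards and any subsequence. Pass to the further subsequence of Lemma 6. Almost surely, $R_t\to R$, and the induction hypothesis applies to the remaining $n$ rewards from $S'_t$. Dominated convergence gives the required limit of expectations. This limit does not depend on the subsequence, so the whole sequence converges.

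Finally, fix $(s,a)$. The law of $(R_0,S_1)$ does not depend on $t$, and the constant sequence $S_1$ tracks $S_1$. Dominated convergence and Lemma 1 give $\eta_t(s,a)\to\eta^\sigma(s,a)$. ∎

## C TECHNICAL LEMMAS

We use four published facts.

**(F1) O-minimality** (van den Dries & Miller, 1996). A bounded definable function of one variable has one-sided limits, including at infinity. In a definable family of functions of one variable, each member is $C^1$ outside a uniformly bounded number of points. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. A continuous subanalytic function on a compact set is Hölder.

**(F2) Volumes** (Comte et al., 2000; Cluckers & Miller, 2011). If $X\subset\mathbb R^n\times[0,1]^k$ is subanalytic, then $x\mapsto\operatorname{Leb}(X_x)$ is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions. In particular, it is definable.

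**(F3) Preparation** (van den Dries & Speissegger, 2002). Let $g(x,u)$ be subanalytic, with $u$ real. There are $N$ and a finite set of exponents such that, for each $x$, the $u$-line splits into at most $N$ points and intervals. On each interval, $g(x,u)=b|u-\theta|^\rho e(u)$. Here $b$ and $\theta$ are constants, $\rho$ lies in the finite set, and $0.9\le e\le1.1$.

**(F4) Rectilinearization** (Cluckers & Miller, 2013, applied to $g$ and the functions $1+a_j$). Let $g\ge0$ be subanalytic on $[0,1]^d$. Up to a null set, the cube is a finite disjoint union of images of analytic diffeomorphisms $\varphi$, defined on sets $B\times(0,1)^l$ with $B$ bounded and open. In each chart, either $g\circ\varphi=0$, or
$$g\circ\varphi(z,y)=u(z,y)\prod_iy_i^{k_i},\qquad|\det D\varphi(z,y)|=w(z,y)\prod_iy_i^{h_i-1}.$$
The exponents are rational. The functions $\varphi,u,w$ extend to Hölder functions on the closure of the domain, where $u,w>0$.

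### C.1 Proof of Lemma 2

We first show that the volume $v(s,\cdot)$ cannot imitate an exponential over a long range.

**Lemma 7.** *There is $\kappa>0$ such that, for every $s$, every bounded interval $J\subset(0,\infty)$ contains an interval of length at least $\kappa|J|$ on which $\sup v(s,\cdot)\le2\inf v(s,\cdot)$.*

*Proof.* We first prove the analogous statement for $|g(x,\cdot)|$, where $g$ is subanalytic. One of the intervals in (F3) meets $J$ in length at least $|J|/N$. This intersection contains an interval of length $|J|/(4N)$ at distance at least $|J|/(4N)$ from $\theta$. On a subinterval of relative length $\tau$, $|g|$ either vanishes or varies by a factor of at most $(1+\tau)^{|\rho|}\cdot 1.1/0.9$. This is at most two for a fixed small $\tau$.

By (F2), $v=\mathcal P(g_1,\dots,g_m,\log h_1,\dots,\log h_m)$, with $\mathcal P$ a polynomial and the $g_i$ and $h_i>0$ subanalytic. Apply the first paragraph to $h_1,\dots,h_m$ in turn. This gives a subinterval, of length a fixed fraction of $|J|$, on which $h_i/b_i\in[\frac12,2]$ for some constants $b_i>0$.

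Let $L$ equal $\log$ on $[\frac12,2]$ and zero elsewhere. This function is subanalytic. On our subinterval, $v$ agrees with
$$\mathcal P\big(g_1,\dots,g_m,\ l_1+L(h_1/b_1),\dots,l_m+L(h_m/b_m)\big)$$
at $l_i=\log b_i$. With $(s,b,l)$ treated as free parameters, this is a single subanalytic family. Apply the first paragraph once more. ∎

*Proof of Lemma 2.* We have
$$e^{-\Delta/\lambda}=\int_0^\infty e^{-\tau}\mathbf 1\{\Delta\le\lambda\tau\}\,d\tau .$$
So one can sample $\mathcal G_\lambda(\cdot\mid s)$ in two steps. First draw $\tau>0$ with density proportional to $h(\tau)=e^{-\tau}v(s,\lambda\tau)$. Then draw $a$ uniformly from $\{\Delta(s,\cdot)\le\lambda\tau\}$.

For the second step, draw the coordinates of $a$ successively by inverting their conditional distribution functions. These are ratios of volumes of subanalytic families, so they and their generalized inverses are definable by (F2). Return a fixed action on the null event that a denominator vanishes.

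For the first step, (F1) gives definable functions $0=\tau_0\le\dots\le\tau_N$ of $(s,\lambda)$, with $N$ fixed, having the following property. On each complementary interval in $(0,\infty)$, $\log h$ is $C^1$, and one of two cases holds throughout.

- *Case $(\log h)'\le-\frac12$.* Since $v$ is right continuous, $h(\tau)\le h(\tau_j)e^{-(\tau-\tau_j)/2}$, where $\tau_j$ is the left endpoint.
- *Case $(\log h)'>-\frac12$.* Then $\log v(s,\lambda\tau)$ has derivative greater than $\frac12$. By Lemma 7, the interval has length at most $\ell=2\log2/\kappa$. Since $v$ is nondecreasing, $h(\tau)\le e^\ell h(\tau_j)$, where $\tau_j$ is the right endpoint.

Let $M=\max_jh(\tau_j)$. In both cases,
$$h(\tau)\le e^{3\ell/2}M\sum_{j=0}^Ne^{-|\tau-\tau_j|/2}.\tag{10}$$
Monotonicity of $v$ also gives $\int_{\tau_j}^\infty h\ge h(\tau_j)$, and hence $\int h\ge M$.

Use rejection sampling with envelope (10), rejecting negative proposals. The proposal is an equal mixture of shifted Laplace laws, so each trial is a definable function of uniform variables. Each trial succeeds with probability at least $e^{-3\ell/2}/(4(N+1))$, uniformly in $(s,\lambda)$. A fixed number of trials makes the failure probability less than $\epsilon$. Return a fixed action on failure. ∎

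### C.2 Proof of Lemma 3

Fix $s$, and abbreviate $\lambda=\lambda_t$ and $L=\log(1/\lambda)$. If $\{\Delta(s,\cdot)=0\}$ has positive measure, then $\mathcal G_\lambda(\cdot\mid s)$ converges in total variation to the uniform law on this set, and we are done.

Otherwise apply (F4) to $\Delta(s,\cdot)$. Boundedness gives $k_i\ge0$, and finite volume gives $h_i>0$. Charts with all $k_i=0$ carry exponentially small mass under $e^{-\Delta/\lambda}da$. There is at least one other chart, because $v(s,u)>0$ for every $u>0$.

**Coordinates.** Fix such a chart. Let $\rho=\min_{k_i>0}h_i/k_i$, attained on an index set $I$ of size $\nu$. Substitute $p_i=y_i^{k_i}$ for $i\in I$, and let $x$ collect all other coordinates. Put
$$\Pi=\prod_{i\in I}p_i,\qquad m(x)=\prod_{j\notin I}y_j^{k_j}\le1,\qquad e(x)=\prod_{j\notin I}y_j^{h_j-1}.$$
After absorbing a constant into $w$, the measure $e^{-\Delta/\lambda}da$ becomes
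$$\exp\big(-m(x)u(x,p)\Pi/\lambda\big)\,e(x)\,w(x,p)\,\Pi^{\rho-1}\,dp\,dx.\tag{11}$$
The function $em^{-\rho}$ is integrable, since $h_j>\rho k_j$ for $j\notin I$.

Define
$$J_\nu(b)=\int_{(0,1)^\nu}e^{-b\Pi}\Pi^{\rho-1}dp=\frac1{(\nu-1)!}\int_0^1e^{-br}r^{\rho-1}\log^{\nu-1}(1/r)\,dr .$$
Rescaling $r$ gives
$$J_\nu(b)\sim\frac{\Gamma(\rho)}{(\nu-1)!}\,b^{-\rho}\log^{\nu-1}b\quad(b\to\infty),\qquad J_\nu(b)\le Cb^{-\rho}(1+\log_+b)^{\nu-1}\quad(b>0).$$
Put $N_\lambda=\lambda^\rho L^{\nu-1}$. For small $\lambda$, the $x$-marginal density of (11) is then at most $CN_\lambda\,em^{-\rho}$.

**The coordinates $p_i$ are polynomially small.** Fix $\kappa\in(0,1)$, and call $p$ *bad* if $\max_ip_i>\lambda^\kappa$. For fixed $x$ and $\nu\ge2$, the bad part of the $p$-integral of (11) is at most
$$Ce(x)\int_{\lambda^\kappa}^1r^{\rho-1}J_{\nu-1}\big(c\,m(x)\,r/\lambda\big)\,dr\le C'\kappa N_\lambda\,e(x)m(x)^{-\rho}.$$
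For $\nu=1$ it is at most $Ce(x)\exp(-c\,m(x)\lambda^{\kappa-1})=o(N_\lambda)$. The constants do not depend on $\kappa$. In both cases, by domination, the total bad mass is at most $(C''\kappa+o(1))N_\lambda$.

**The remaining coordinates converge in $L^1$.** Off the bad set, $u(x,p)/u(x,0)$ and $w(x,p)/w(x,0)$ tend uniformly to one. The bounds on the bad part also hold when $u$ and $w$ are replaced by $(1\pm\epsilon)u(x,0)$ and $(1\pm\epsilon)w(x,0)$, for $\epsilon<\frac12$. Sandwich the integral between these choices, apply the asymptotics of $J_\nu$, and let $\epsilon,\kappa\to0$. The $x$-marginal density divided by $N_\lambda$ converges pointwise to
$$f(x)=\frac{\Gamma(\rho)}{(\nu-1)!}\,e(x)\,w(x,0)\,\big(m(x)u(x,0)\big)^{-\rho}.$$
By domination, it also converges in $L^1$.

**Test functions.** Since $\varphi$ is Hölder in $p$, there is $c>0$ such that, off the bad set,
$$|g_t(\varphi(x,p))-g_t(\varphi(x,0))|\le CK_t\lambda^{c\kappa}\to0 .$$
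Combining the last three steps and letting $\kappa\to0$, we obtain
$$\frac1{N_\lambda}\int_{\text{chart}}g_t\,e^{-\Delta/\lambda}\,da-\int g_t(\varphi(x,0))f(x)\,dx\to0 .$$

Keep the charts with the smallest $\rho$ and, among these, the largest $\nu$. All other charts are negligible in comparison. Let $\pi^*(\cdot\mid s)$ be the normalized sum, over the retained charts, of the images of $f(x)\,dx$ under $\varphi(\cdot,0)$. Summing the last display over these charts and dividing by the case $g_t=1$ proves the lemma. ∎
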